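\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newcommand{\F}{\mathcal F}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\arccosh}{\operatorname{arccosh}}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}

\title{Stability of network indices by means of local fields of values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $\tilde A$ be the adjacency matrices of a network before and after some edges are modified. Pozza and Tudisco proved that, for $f$ analytic around the two fields of values, $|f(\tilde A)_{k\ell}-f(A)_{k\ell}|$ decays exponentially with the number of steps needed to go from $k$ to $\ell$ through a modified edge. Their rate is the same for every step and is fixed by the whole network. We show that each edge can be given its own rate. The network is split into overlapping patches, and the Green function of the field of values of a patch assigns a length to its edges. The variation is then at most $4e^{-D}\max_K|f|$, where $K$ is a convex set containing the local fields of values, $f$ is analytic on $K$, and $D$ is a shortest-path length depending on $K$. No symmetry is assumed. A single patch gives back the known rate, and on heterogeneous networks the gain can be exponential in the distance. For the resolvent, the lengths are optimal for every prescribed sequence of centered horizontal ellipses. Moreover, for every nonnegative network and every perturbation of one sign, optimizing over the patches of an auxiliary doubled network determines the variation of a resolvent entry, normalized by diagonal entries, up to a factor of two. Under the original hypotheses we also lower the constant, bound the sum of the variations over distant nodes, and show that the exponent cannot be raised.
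\end{abstract}

\section{Introduction}

Many indices used to rank the nodes of a network count weighted walks, and are therefore entries of a function $f(A)$ of the adjacency matrix. The exponential and the resolvent are the usual choices \cite{EH}. Network data change and $f(A)$ is expensive to evaluate, so one would like to know in advance how far an index can move when $A$ is replaced by a matrix $\tilde A$ that differs from it on a few edges.

Pozza and Tudisco \cite{PT} answered this question with Faber polynomials, building on decay bounds for banded matrices \cite{BB,PS}. Let $\Omega$ be a convex continuum containing the fields of values of $A$ and $\tilde A$, let $\psi$ be its exterior conformal map, and let $f$ be analytic on the level set $\Omega_\tau$, $\tau>1$. Their main result \cite[Theorem 5.3]{PT} is
\begin{equation}\label{eq:PT}
|f(\tilde A)_{k\ell}-f(A)_{k\ell}|\le \mu_\tau(f)\,\frac2\pi\,\frac{\tau}{\tau-1}\,\tau^{-\delta-2},
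\qquad \mu_\tau(f)=\int_{|w|=\tau}|f(\psi(w))|\,|dw|,
\end{equation}
where $\delta$ is the distance from $k$ to the modified edges plus the distance from those edges to $\ell$. They asked whether $\delta+2$ can be replaced by $\delta+c$ with $c>2$.

Related estimates were obtained by Beckermann, Kressner and Schweitzer for low-rank updates \cite{BKS}. Crouzeix and Kressner bounded the norm of the Fr\'echet derivative \cite{CK}, and Schweitzer proved decay bounds for its entries and for network sensitivities \cite{Sch}. The recent proofs of Crouzeix's conjecture \cite{Jin,LS} bound the left side of \eqref{eq:PT} by four times the error of best approximation of degree $\delta$ to $f$ on $\Omega$. All these results describe the network by a single set in the complex plane. One hub or one dense community therefore spoils the rate on every edge.

In this work we replace the global set by local ones. Write $A=\sum_i\chi_iB_i\chi_i$ and $\tilde A=\sum_i\chi_i\tilde B_i\chi_i$, where the $\chi_i$ are diagonal and $\sum_i\chi_i^2=I$. Let the convex continuum $\Omega_i$ contain the fields of values of the patches $B_i$ and $\tilde B_i$. Suppose that $f$ is analytic on a compact convex set $K$ containing the level sets $(\Omega_i)_{\tau_i}$, and give each edge the length $\min\log\tau_i$, taken over the patches that contain it. Our main result, Theorem \ref{thm:main}, gives
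\begin{equation}\label{eq:new}
|f(\tilde A)_{k\ell}-f(A)_{k\ell}|\le 4e^{-D}\max_K|f|,
\end{equation}
where $D$ is the least length of a walk from $k$ to $\ell$ through a modified edge. With one patch, $e^{-D}\le\tau^{-\delta-1}$. In general the power of $\tau$ becomes a product of local factors, which can be read off the degrees or off small principal submatrices. We complement \eqref{eq:new} as follows.
\begin{itemize}
\item Under the hypotheses of \eqref{eq:PT}, its right side can be multiplied by $\tau/(\tau+1)$. At the cost of a factor $\rank(\tilde A-A)$, it then bounds the \emph{sum} of the centrality variations of all nodes that are at least as far from the perturbation (Proposition \ref{prop:one}).
\item A variant of \eqref{eq:new} computes the lengths from $A$ alone, provided $K$ surrounds the spectrum of $\tilde A$ (Theorem \ref{thm:Aonly}). In another variant, a hub enters only through the walks that visit it (Theorem \ref{thm:hubs}).
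\item For the resolvent, the lengths cannot be increased for any sequence of centered horizontal ellipses $\Omega_i$ (Theorem \ref{thm:profile}). The same networks answer the question on $c$ in the negative.
\item Theorem \ref{thm:main} allows a wider class of patches than the one just described. For the resolvent, this class gives the true size of the variation on every nonnegative network, for every perturbation of one sign (Theorem \ref{thm:exact}).
\end{itemize}

Several ingredients are borrowed. Conjugation by exponential weights, and the resulting metrics, go back to Combes and Thomas \cite{CT} and Agmon \cite{Ag}. On graphs they have been used for heat kernels \cite{Dav,BHY} and eigenvectors \cite{KP,FMT} of symmetric operators. Quadratic partitions of unity are the IMS localization of spectral theory \cite{CFKS}, and overlapping submatrices are used to enclose pseudospectra in \cite{CCL}. Our contribution is to derive the metric from Green functions of local fields of values, so that it applies to nonnormal matrices, general analytic functions and finite perturbations, and to prove the optimality statements.

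Section \ref{sec:net} fixes the notation and Section \ref{sec:mot} explains why local information is needed. Section \ref{sec:green} collects the facts on Green functions. The bounds and their optimality are proved in Section \ref{sec:main}, and Section \ref{sec:ex} works out an example.

\section{Networks and matrix functions}\label{sec:net}

The \emph{edges} of a square matrix $C$ are the pairs $(u,v)$ with $C_{uv}\ne0$. We write $C[X,Y]$ for the submatrix with rows in $X$ and columns in $Y$, $\|C\|$ for the spectral norm and $\|C\|_1$ for the trace norm. The field of values is $\F(C)=\{y^*Cy:\|y\|=1\}$, and $\nu(C)$ and $\rho(C)$ are the numerical and the spectral radius. A matrix is \emph{accretive} if its field of values lies in $\Re z\ge0$. The inverse of an invertible accretive matrix is accretive. For a real function $\theta$ on the nodes, identified with a diagonal matrix, we set
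\[
C^\theta=e^{\theta}Ce^{-\theta},\qquad (C^\theta)_{uv}=e^{\theta(u)-\theta(v)}C_{uv}.
\]

Let $G$ be a weighted directed graph with node set $V$ and adjacency matrix $A$, and let $\tilde A=A+\delta A$ with $\delta A\neq0$. Let $S$ and $T$ be the sets of sources and of tips of the edges of $\delta A$, and let $\dist_G$ be the number of edges in a shortest walk. We put
\[
\Delta(f)=f(\tilde A)-f(A),\qquad R(z)=(zI-A)^{-1},\qquad \tilde R(z)=(zI-\tilde A)^{-1},
\]
and $r_\alpha(z)=(1-\alpha z)^{-1}$. The entry $f(A)_{kk}$ is the $f$-centrality of $k$, and $f(A)_{k\ell}$ is the $f$-communicability from $k$ to $\ell$. Unless nonnegativity is stated, $A$ and $\tilde A$ may be arbitrary complex matrices. In particular, normalized adjacency matrices and Laplacians are allowed.

It is convenient to view $\Delta(f)$ as a block of a single matrix function. Let $V'=\{u':u\in V\}$ be a copy of $V$. The \emph{doubled network} has node set $V\cup V'$ and matrix
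\[
\hat A=\frac12\begin{pmatrix}\tilde A+A&\tilde A-A\\ \tilde A-A&\tilde A+A\end{pmatrix}
=U\begin{pmatrix}\tilde A&0\\0&A\end{pmatrix}U,\qquad
U=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.
\]
Since $U=U^*=U^{-1}$, the set $\F(\hat A)$ is the convex hull of $\F(A)\cup\F(\tilde A)$, and
\begin{equation}\label{eq:double}
f(\hat A)[X,Y']=\tfrac12\,\Delta(f)[X,Y],\qquad X,Y\subseteq V.
\end{equation}
A walk can pass from $V$ to $V'$ only along an edge of $\delta A$. Before the first such edge and after the last one it follows edges of $G$. Hence a walk from $X$ to $Y'$ has at least $\delta+1$ edges, where
\begin{equation}\label{eq:delta}
\delta=\dist_G(X,S)+\dist_G(T,Y).
\end{equation}

\section{Motivations}\label{sec:mot}

Consider a dense core with a long path attached, and modify an edge at the far end of the path. A walk from the core to that edge must cross the whole path, where every node has degree two. The set $\Omega$ in \eqref{eq:PT}, however, is determined by the core. The bound thus treats each step along the path as if it were taken inside the core, and the loss compounds with the distance.

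A finer analysis with the same data cannot remove this loss. We shall see that for every centered horizontal ellipse $\Omega$, including disks and intervals, some weighted path attains the rate $\tau^{-\delta}$. A better rate has to use information that distinguishes the two networks. The fields of values of small pieces of the network provide this information.

\section{Green functions and fields of values}\label{sec:green}

A \emph{convex continuum} is a compact convex set $\Omega\subset\mathbb C$ with more than one point. Let $\psi$ map $\{|w|>1\}$ conformally onto the exterior of $\Omega$, with $\psi(\infty)=\infty$ and $\psi'(\infty)>0$, and let $\phi=\psi^{-1}$. The Green function $g$ equals $\log|\phi|$ outside $\Omega$ and $0$ on $\Omega$. It is continuous and subharmonic on $\mathbb C$, and $g(z)\le\log^+|z|+O(1)$; see \cite{Ran}. For $\tau\ge1$ the level set
\[
\Omega_\tau=\{z:g(z)\le\log\tau\}
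\]
is convex \cite[Chapter 2]{Pom}, and $\Omega_1=\Omega$.

By a \emph{horizontal ellipse} we mean a filled ellipse with real center $c$, horizontal semi-axis $a>0$ and vertical semi-axis $b\in[0,a]$. Its map is $\psi(w)=c+\frac{a+b}2w+\frac{a-b}{2w}$. For $x\ge c+a$, the level set whose rightmost point is $x$ has parameter
\begin{equation}\label{eq:tau}
\tau(x)=\frac{x-c+\sqrt{(x-c)^2-a^2+b^2}}{a+b}.
\end{equation}

We use the following theorem, formerly Crouzeix's conjecture. Analytic on a compact set always means analytic in a neighborhood of it.

\begin{theorem}[{\cite{Jin}, \cite[Theorem 3]{LS}}]\label{thm:cr}
If $f$ is analytic on $\F(C)$, then $\|f(C)\|\le2\max_{\F(C)}|f|$.
\end{theorem}

It is needed only for Theorem \ref{thm:main}(i) and its consequences. The earlier constant $1+\sqrt2$ of \cite{CP} would give the same upper bounds multiplied by $(1+\sqrt2)/2$.

The next lemma is a Bernstein--Walsh inequality for fields of values. Its hypothesis on $\theta$ is one-sided, as directed networks require.

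\begin{lemma}\label{lem:tilt}
Let $\Omega$ be a convex continuum containing $\F(B)$ and let $\tau\ge1$. If $\theta(u)-\theta(v)\le\log\tau$ for every edge $(u,v)$ of $B$, then $\F(B^\theta)\subseteq\Omega_\tau$.
\end{lemma}
\begin{proof}
Fix a unit vector $y$ and consider the entire function
\[
h(\zeta)=y^*e^{\zeta\theta}Be^{-\zeta\theta}y=\sum_{u,v}\bar y_uB_{uv}y_v\,e^{\zeta(\theta(u)-\theta(v))}.
\]
For imaginary $\zeta$ the matrix $e^{\zeta\theta}$ is unitary, so $h(\zeta)\in\Omega$. For $\Re\zeta\ge0$ the hypothesis gives $|h(\zeta)|\le\tau^{\Re\zeta}\sum_{u,v}|B_{uv}|$. Thus $g(h(\zeta))-\Re\zeta\,\log\tau$ is subharmonic, is bounded above in the right half-plane, and vanishes on the imaginary axis. By the Phragm\'en--Lindel\"of principle it is nonpositive in that half-plane. At $\zeta=1$ this says that $y^*B^\theta y\in\Omega_\tau$.
\end{proof}

\section{Main results}\label{sec:main}

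Throughout, $K$ is a compact convex subset of $\mathbb C$ with nonempty interior.

\begin{definition}\label{def:cover}
A \emph{$K$-cover} of a square matrix $C$ is a finite family of triples $(\chi_i,B_i,\lambda_i)$. Here $\chi_i\neq0$ is a nonnegative diagonal matrix, the \emph{patch} $B_i$ is a matrix indexed by $V_i=\{u:\chi_i(u)>0\}$, and $\lambda_i\in\mathbb R$. We require, padding $B_i$ with zeros in the second sum, that
\[
\sum_i\chi_i^2=I,\qquad C=\sum_i\chi_iB_i\chi_i,
\]
and that each patch satisfies one of the following conditions:
\begin{enumerate}
\item[(L1)] $\lambda_i=\log\tau_i\ge0$, and $(\Omega_i)_{\tau_i}\subseteq K$ for some convex continuum $\Omega_i\supseteq\F(B_i)$;
\item[(L2)] $B_i$ has a single nonzero entry $b$, which is off the diagonal, and $K$ contains the disk $|z|\le e^{\lambda_i}|b|/2$.
\end{enumerate}
A pair $(u,v)$ that is an edge of some patch has \emph{length} $\lambda(u,v)=\min\{\lambda_i:(B_i)_{uv}\ne0\}$. Walks use these edges, and lengths add along a walk. We finally require that no closed walk has negative length. We write $d(X,Y)$ for the least length of a walk from $X$ to $Y$, where the empty walk is allowed and $\min\emptyset=+\infty$.
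\end{definition}

A patch as in (L2) has the disk $|z|\le|b|/2$ as its field of values, so (L2) just continues (L1) to negative lengths. It is used only in Theorem \ref{thm:exact}. If $0\in K$, it suffices to check $\sum_i\chi_i^2\le I$, because the remainder can be given to a zero patch.

Our bounds use covers of $\hat A$. The simplest way to obtain one is to split $A$ and $\tilde A$ together.

\begin{definition}\label{def:common}
A \emph{common cover} of $A$ and $\tilde A$ consists of matrices $\chi_i$ as above, decompositions $A=\sum_i\chi_iB_i\chi_i$ and $\tilde A=\sum_i\chi_i\tilde B_i\chi_i$, and convex continua $\Omega_i\supseteq\F(B_i)\cup\F(\tilde B_i)$. A pair $(u,v)$ is \emph{modified} if $(B_i)_{uv}\ne(\tilde B_i)_{uv}$ for some $i$. Given $\tau_i\ge1$ with $(\Omega_i)_{\tau_i}\subseteq K$, the length of $(u,v)$ is the least $\log\tau_i$ such that $(u,v)$ is an edge of $B_i$ or $\tilde B_i$. We write $D(X,Y)$ for the least length of a walk from $X$ to $Y$ that contains a modified edge.
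\end{definition}

Form $\hat B_i$ from $B_i,\tilde B_i$ as $\hat A$ was formed from $A,\tilde A$. Then $\F(\hat B_i)\subseteq\Omega_i$, so the triples $(\chi_i\oplus\chi_i,\hat B_i,\log\tau_i)$ are a $K$-cover of $\hat A$. Dropping the primes turns a walk from $X$ to $Y'$ into a walk from $X$ to $Y$ that contains a modified edge and is no longer. Hence
\begin{equation}\label{eq:lift}
D(X,Y)\le d(X,Y').
\end{equation}

\subsection{Upper bounds with local decay rates}

We need two lemmas. The first turns a cover into an exponential weight.

\begin{lemma}\label{lem:weight}
Consider a $K$-cover of $C$ and disjoint nonempty node sets $X,Y$, which are singletons if some length is negative. If $t=d(X,Y)$ is finite, there is a real function $\theta$ such that
\begin{equation}\label{eq:theta}
\theta=t\ \text{ on }X,\qquad\theta=0\ \text{ on }Y,\qquad\F(C^\theta)\subseteq K.
\end{equation}
If $d(X,Y)=+\infty$, such a function exists for arbitrarily large $t$.
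\end{lemma}
\begin{proof}
For $L\ge0$ put $\theta(u)=\min\{d(u,Y),\,L+\min_vd(u,v)\}$. This function is finite, and the triangle inequality gives $\theta(u)-\theta(v)\le\lambda(u,v)$ on every edge. If no length is negative, then $\min_vd(u,v)=0$, and we take $L=d(X,Y)$, or any $L$ if this distance is infinite. Otherwise $X$ and $Y$ are singletons, and we take $L$ large. In both cases $\theta$ has the required values.

Every patch satisfies $\F(B_i^\theta)\subseteq K$. Under (L1) this is Lemma \ref{lem:tilt}. Under (L2) the only nonzero entry of $B_i^\theta$ has modulus at most $e^{\lambda_i}|b|$. For a unit vector $y$ we have
\[
y^*C^\theta y=\sum_i(\chi_iy)^*B_i^\theta(\chi_iy),\qquad\sum_i\|\chi_iy\|^2=1.
\]
Thus $y^*C^\theta y$ is a convex combination of points of $K$.
\end{proof}

The second lemma bounds the resolvent even at points of $\partial K$, where the estimate by the distance to $\F(C^\theta)$ may give nothing.

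\begin{lemma}\label{lem:res}
Assume \eqref{eq:theta}, with $X$ and $Y$ disjoint. If $z$ is neither an interior point of $K$ nor an eigenvalue of $C$, then $Q=(zI-C)^{-1}$ satisfies $\|Q[X,Y]\|\le2e^{-t}\|Q\|$.
\end{lemma}
\begin{proof}
By convexity there is $\omega$ with $|\omega|=1$ and $\Re\,\bar\omega(z-w)\ge0$ for all $w\in K$. So $\bar\omega(zI-C^\theta)$ is accretive, and so is its inverse $F^\theta$, where $F=\omega Q$. Choose unit vectors $y_1,y_2$, supported on $X$ and on $Y$, with $y_1^*Fy_2=\|Q[X,Y]\|=:\sigma$. With $s=e^{-t}$,
\[
0\le\Re\,(y_1-y_2)^*F^\theta(y_1-y_2)=\Re\,(y_1^*Fy_1+y_2^*Fy_2-s\,y_2^*Fy_1)-\sigma/s.
\]
Adding $(s+1/s)\sigma$ to both sides and using $y_1\perp y_2$, we get
\[
(s+1/s)\,\sigma\le\Re\,y_1^*F(y_1+sy_2)+\Re\,y_2^*F(y_2-sy_1)\le2\sqrt{1+s^2}\,\|Q\|.
\]
Hence $\sigma\le2s\|Q\|$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
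Let $f$ be analytic on $K$ and let $X,Y\subseteq V$ be nonempty. Let either
\begin{itemize}
\item $D=D(X,Y)$ for a common cover of $A$ and $\tilde A$ with $(\Omega_i)_{\tau_i}\subseteq K$, or
\item $D=d(X,Y')$ for a $K$-cover of $\hat A$, with $X,Y$ singletons if some length is negative.
\end{itemize}
Put $M(z)=\max\{\|R(z)\|,\|\tilde R(z)\|\}$. Then the spectra of $A$ and $\tilde A$ lie in $K$, and the following hold.
\begin{enumerate}
\item[(i)] $\displaystyle\|\Delta(f)[X,Y]\|\le4e^{-D}\max_K|f|$.
\item[(ii)] If $z$ is neither an interior point of $K$ nor an eigenvalue of $A$ or $\tilde A$, then
\[
\|(\tilde R(z)-R(z))[X,Y]\|\le4e^{-D}M(z).
\]
\item[(iii)] If $A$ and $\tilde A$ have no eigenvalue on $\partial K$, then
\[
\|\Delta(f)[X,Y]\|_1\le\frac2\pi\,\rank(\delta A)\,e^{-D}\int_{\partial K}|f(z)|\,M(z)\,|dz|.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:lift} it suffices to treat a $K$-cover of $\hat A$. Apply Lemma \ref{lem:weight} to $\hat A$ and the disjoint sets $X,Y'$. We have $t=D$, or we let $t\to\infty$ if $D=+\infty$. The matrix $\hat A^\theta$ is similar to $\tilde A\oplus A$, so both spectra lie in $K$.

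By \eqref{eq:double}, the $[X,Y']$ block of $f(\hat A^\theta)=f(\hat A)^\theta$ is $\frac12e^t\Delta(f)[X,Y]$. Its norm is at most $2\max_K|f|$ by Theorem \ref{thm:cr}, which proves (i). Part (ii) follows from Lemma \ref{lem:res} and \eqref{eq:double}, because $\|(zI-\hat A)^{-1}\|=M(z)$. Finally, $\tilde R-R=R\,\delta A\,\tilde R$, so the trace norm of any block of this matrix is at most $\rank(\delta A)$ times its spectral norm. Cauchy's formula on $\partial K$ and (ii) then give (iii).
\end{proof}

The one-patch cover $\chi_1=I$, with $\Omega\supseteq\F(A)\cup\F(\tilde A)$ and $K=\Omega_\tau$, has $D\ge(\delta+1)\log\tau$. So (i) contains the bound $4\tau^{-\delta-1}\max_{\Omega_\tau}|f|$. In this case one can also keep the integral $\mu_\tau(f)$ and improve \eqref{eq:PT} term by term. The proof uses the positivity behind Beckermann's bound for Faber polynomials \cite{Be}. A constant of the same form appears in \cite[Lemma 5.1]{BKS}.

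\begin{proposition}\label{prop:one}
Let $\Omega\supseteq\F(A)\cup\F(\tilde A)$ be a convex continuum, let $f$ be analytic on $\Omega_\tau$ with $\tau>1$, and let $\delta$ in \eqref{eq:delta} be finite. Then
\[
\|\Delta(f)[X,Y]\|\le\mu_\tau(f)\,\frac2\pi\,\frac{\tau^2}{\tau^2-1}\,\tau^{-\delta-2}.
\]
The right side multiplied by $\rank(\delta A)$ bounds $\|\Delta(f)[X,Y]\|_1$, and hence also $\sum_{k\in X}|\Delta(f)_{kk}|$ when $X=Y$.
\end{proposition}
\begin{proof}
For $|w|>1$, the number $w\psi'(w)$ is an outer normal to the convex set $\Omega_{|w|}\supseteq\F(\hat A)$ at $\psi(w)$. So $F(w)=w\psi'(w)(\psi(w)I-\hat A)^{-1}$ is accretive, and $F(\infty)=I$. By Herglotz's theorem,
\[
F(w)=I+2\sum_{n\ge1}w^{-n}\int\xi^n\,dP(\xi)
\]
for a positive matrix measure $P$ of mass $I$ on the unit circle. Since $\hat A^n[X,Y']=0$ for $n\le\delta$, we have $F(w)[X,Y']=O(w^{-\delta-1})$. Thus the moments of $P[X,Y']$ of orders $0,\dots,\delta$ vanish, and for $|w|=\tau$
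\[
F(w)[X,Y']=2\int\Big(\frac\xi w\Big)^{\delta}\Big(\frac{\xi}{w-\xi}-\frac1{\tau^2-1}\Big)\,dP(\xi)[X,Y'].
\]
The last bracket has constant modulus $\tau/(\tau^2-1)$, so $\|F(w)[X,Y']\|\le2\tau^{1-\delta}/(\tau^2-1)$. This block has rank at most $\rank(\delta A)$. Both claims now follow from
\[
\Delta(f)[X,Y]=\frac1{\pi i}\int_{|w|=\tau}f(\psi(w))\,F(w)[X,Y']\,\frac{dw}w.\qedhere
\]
\end{proof}

We next specialize Theorem \ref{thm:main} to the exponential and the resolvent.

\begin{corollary}\label{cor:exp}
Consider a common cover whose sets $\Omega_i$ are horizontal ellipses with centers $c_i$ and semi-axes $a_i\ge b_i$, and put $x_0=\max_i(c_i+a_i)$. For $x\ge x_0$ let $D_x$ be the value of $D(k,\ell)$ for the numbers $\tau_i=\tau_i(x)$ of \eqref{eq:tau}. Then
\[
|\Delta(\exp)_{k\ell}|\le4\inf_{x\ge x_0}e^{x-D_x},\qquad
|\Delta(r_\alpha)_{k\ell}|\le\frac{4\,e^{-D_{1/\alpha}}}{1-\alpha x_0}\quad(\alpha>0,\ \alpha x_0<1).
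\]
\end{corollary}
\begin{proof}
Take for $K$ a large rectangle whose right side lies on $\Re z=x$, and use (i). For the resolvent take $x=1/\alpha$ and use (ii), with $r_\alpha(A)=xR(x)$. Both fields of values lie in $\Re z\le x_0$, so $M(x)\le1/(x-x_0)$.
\end{proof}

\subsection{Large perturbations and remote hubs}

A large perturbation enlarges $\F(\tilde A)$ and so lowers the rate in \eqref{eq:PT}. In the next theorem the lengths are computed from $A$ alone, and the bound is of first order in $\delta A$ when $\delta A$ is small.

\begin{theorem}\label{thm:Aonly}
Consider a $K$-cover of $A$ without negative lengths. Suppose that $f$ is analytic on $K$ and that the spectra of $A$ and $\tilde A$ lie in the interior of $K$. Then, for nonempty $X,Y\subseteq V$ and every unitarily invariant norm,
\[
\ui{\Delta(f)[X,Y]}\le\frac2\pi\,e^{-d(X,S)-d(T,Y)}\,\ui{\delta A}\int_{\partial K}|f(z)|\,\|R(z)\|^2\big(1+\|\delta A\|\,\|\tilde R(z)\|\big)\,|dz|.
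\]
\end{theorem}
\begin{proof}
Two applications of the resolvent identity give $\tilde R-R=RZR$, where $Z=\delta A+\delta A\,\tilde R\,\delta A$ is supported on $S\times T$. Hence
\[
(\tilde R-R)[X,Y]=R[X,S]\,Z[S,T]\,R[T,Y].
\]
On $\partial K$, Lemmas \ref{lem:weight} and \ref{lem:res} give $\|R[X,S]\|\le2e^{-d(X,S)}\|R\|$. If $X$ meets $S$, then $d(X,S)=0$ and this is trivial. The same argument applies to $R[T,Y]$. Since $\ui Z\le\ui{\delta A}(1+\|\delta A\|\|\tilde R\|)$, Cauchy's formula completes the proof.
\end{proof}

In Theorem \ref{thm:main} a remote hub does not affect the lengths elsewhere for a given $K$, but it still forces $K$ to be large. Several nested sets avoid this. Take a common cover with $0\in\Omega_i$ for all $i$, and compact convex sets $K_1\subseteq\dots\subseteq K_J$ with nonempty interiors and $0\in K_1$. Assign to each patch a \emph{class} $j(i)$ with $\Omega_i\subseteq K_{j(i)}$. For $j\ge j(i)$ choose $\tau_{ij}\ge1$ with $(\Omega_i)_{\tau_{ij}}\subseteq K_j$.

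For each $j$, keep only the patches of class at most $j$ and give them the lengths $\log\tau_{ij}$. Let $D^{(j)}$ be the least length of a walk from $k$ to $\ell$ in these patches that contains both a modified edge and an edge of a patch of class $j$.

\begin{theorem}\label{thm:hubs}
In this setting, if $f$ is analytic on $K_J$, then
\[
|\Delta(f)_{k\ell}|\le8\sum_{j=1}^Je^{-D^{(j)}}\max_{K_j}|f|.
\]
\end{theorem}
\begin{proof}
Let $C_j=\sum_{j(i)\le j}(\chi_i\oplus\chi_i)\hat B_i(\chi_i\oplus\chi_i)$, so that $C_0=0$ and $C_J=\hat A$. The pair $C_{j-1},C_j$ has a common cover whose patches are $(\hat B_i,\hat B_i)$ for $j(i)<j$, $(0,\hat B_i)$ for $j(i)=j$, and $(0,0)$ for $j(i)>j$. In the first two cases we use $\Omega_i$ and $\tau_{ij}$, and in the last one $K_j$ and $1$.

The modified edges of this cover are the edges of the $\hat B_i$ of class $j$. A walk from $k$ to $\ell'$ through one of them becomes, once the primes are dropped, a walk as in the definition of $D^{(j)}$, and it gets no longer. Theorem \ref{thm:main}(i) therefore gives
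\[
|f(C_j)_{k\ell'}-f(C_{j-1})_{k\ell'}|\le4e^{-D^{(j)}}\max_{K_j}|f|.
\]
Sum over $j$, and use $f(C_0)_{k\ell'}=0$ and \eqref{eq:double}.
\end{proof}

\subsection{Two explicit covers}\label{sec:covers}

Let $A,\tilde A\ge0$. We give two common covers to which Corollary \ref{cor:exp} applies. In both, $D_x$ is found by shortest-path computations with nonnegative lengths. A finer cover may have a larger $x_0$ than the one-patch cover, and one can always take the smaller of the resulting bounds.

\paragraph{Edges.} Assume there are no loops. Put $\bar a_{uv}=\max\{A_{uv},\tilde A_{uv}\}$, and let $\deg^+$ and $\deg^-$ be the row and column sums of $(\bar a_{uv})$. For each edge $(u,v)$ of this matrix take a patch on $\{u,v\}$ that carries only that edge, with
\[
\chi(u)^2=\frac{\bar a_{uv}}{2\deg^+u},\qquad\chi(v)^2=\frac{\bar a_{uv}}{2\deg^-v}.
\]
These squares sum to at most one at each node. The entry of the patch is at most $2(\deg^+u\,\deg^-v)^{1/2}$, so its field of values lies in the disk of radius $(\deg^+u\,\deg^-v)^{1/2}$. For $x$ not smaller than any of these radii,
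\[
e^{-D_x}=\max_{\mathcal W}\prod_{(u,v)\in\mathcal W}\frac{\sqrt{\deg^+u\,\deg^-v}}{x},
\]
where $\mathcal W$ runs over the walks from $k$ to $\ell$ that contain a modified edge.

If both networks are undirected, use instead one symmetric patch for each undirected edge, with $\chi(u)^2=\bar a_{uv}/\deg u$. Its field of values lies in the centered interval of radius $\sqrt{\deg u\deg v}$, and the edge gets the larger length
\begin{equation}\label{eq:deg}
\arccosh\frac{x}{\sqrt{\deg u\,\deg v}}.
\end{equation}
This special case is close in spirit to the intrinsic metrics of \cite{Dav,BHY}.

\paragraph{Layers.} Let $h:V\to\mathbb Z$ change by at most one along every edge of $A$ and $\tilde A$. Fix a width $m\ge2$ and put
\[
\gamma=\cos\frac{\pi}{m+1},\qquad V_i=\{u:i<h(u)\le i+m\},\qquad
\chi_i(u)=\sqrt{\frac2{m+1}}\,\sin\frac{\pi(h(u)-i)}{m+1}\quad(u\in V_i).
\]
Then $\sum_i\chi_i(u)\chi_i(v)$ equals $1$ if $h(u)=h(v)$, and equals $\gamma$ if $|h(u)-h(v)|=1$. So we may take for $B_i$ the matrix $A[V_i,V_i]$ with the entries between different layers divided by $\gamma$, and likewise for $\tilde B_i$. Let $\nu_i$ be the larger of the numerical radii of $A[V_i,V_i]$ and $\tilde A[V_i,V_i]$. The numerical radius is monotone in the entries of a nonnegative matrix. Hence $\Omega_i$ can be the disk of radius $\nu_i/\gamma$, or the interval of that radius in the undirected case.

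For instance, let both networks be undirected, let $G$ be connected, and take $h=\dist_G(\cdot,S)$. Let $\bar\nu_j$ be the largest $\nu_i$ among the sets $V_i$ that contain layers $j-1$ and $j$. A walk from $k$ to $\ell$ through $S$ crosses all the intermediate layers, so for $\gamma x\ge\max_i\nu_i$
\[
D_x\ge\sum_{j=1}^{h(k)}\arccosh\frac{\gamma x}{\bar\nu_j}+\sum_{j=1}^{h(\ell)}\arccosh\frac{\gamma x}{\bar\nu_j}.
\]

\subsection{Optimality of the bounds}

We first fix the local fields of values and show that Corollary \ref{cor:exp} extracts the right length from each of them. The sequence of ellipses need not vary slowly.

\begin{theorem}\label{thm:profile}
Let $\Omega_1,\dots,\Omega_n$ be horizontal ellipses centered at $0$, with semi-axes $a_i\ge b_i$. Let $x>\max_ia_i$ and $1\le j\le n$. There are nonnegative matrices $A,\tilde A$ on $\{0,\dots,n\}$ and a common cover with $V_i=\{i-1,i\}$ and sets $\Omega_i$, in which only patch $j$ is modified, such that
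\[
|\Delta(r_{1/x})_{0n}|\ge\prod_{i=1}^n\tau_i(x)^{-1}=e^{-D_x}.
\]
\end{theorem}
\begin{proof}
The matrix $B_i=\left(\begin{smallmatrix}0&a_i+b_i\\a_i-b_i&0\end{smallmatrix}\right)$ has field of values $\Omega_i$. Put $\tilde B_j=0$, and $\tilde B_i=B_i$ for $i\ne j$. With $\tau_i=\tau_i(x)>1$, let $s_i^+=(a_i+b_i)\tau_i$ and $s_i^-=(a_i-b_i)/\tau_i$, so that $s_i^++s_i^-=2x$. Define
\[
w_i=\frac1{s_i^+-s_i^-}\ge\frac1{2x},\qquad y_u=\sqrt{w_u+w_{u+1}},\qquad\chi_i(u)=\frac{\sqrt{w_i}}{y_u}\quad(u\in V_i),
\]
where $w_0=w_{n+1}=0$. Then $\sum_i\chi_i^2=I$, and the cover defines $A$ and $\tilde A$.

Choose $\theta$ with $\theta(i-1)-\theta(i)=\log\tau_i$. Omitting the terms with $w_0$ and $w_{n+1}$, we have
\[
y_u\big((xI-A^\theta)y\big)_u=(x-s_u^-)w_u+(x-s_{u+1}^+)w_{u+1}.
\]
The first term is $\frac12$ and the second is $-\frac12$. So $(xI-A^\theta)y=\mathbf e_n/(2y_n)-\mathbf e_0/(2y_0)$, where the $\mathbf e_u$ are the canonical vectors. Multiply by $R(x)^\theta$, which is nonnegative because $x>\nu(A)$, and take the component $0$. This gives
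\[
R(x)_{0n}\prod_i\tau_i\ge2y_0y_n\ge1/x.
\]
Finally $\tilde R(x)_{0n}=0$, since $\tilde A$ has no walk from $0$ to $n$.
\end{proof}

When all the $\Omega_i$ equal $\Omega$, these networks satisfy the hypotheses of \eqref{eq:PT} with $\delta=n-1$, which proves the claim of Section \ref{sec:mot}. For $f(z)=z^n$ they have $\Delta(f)_{0n}\ne0$, while $\mu_\tau(f)=O(\tau^{\delta+2})$ as $\tau\to\infty$. Hence \eqref{eq:PT} becomes false if $\delta+2$ is replaced by $\delta+c$ with any $c>2$.

We now fix the network and optimize over the covers. The construction below uses the ratio and the geometric mean of two positive solutions, a device known from the theory of Hardy weights \cite{DFP}.

\begin{theorem}\label{thm:exact}
Let $A,\tilde A\ge0$, with $\delta A\ge0$ or $\delta A\le0$ entrywise. Let $x>\max\{\rho(A),\rho(\tilde A)\}$ and $K=\{|z|\le x\}$, and put
\[
\Gamma_{uv}=|\tilde R(x)_{uv}-R(x)_{uv}|,\qquad\eta_u=\tfrac12\big(R(x)_{uu}+\tilde R(x)_{uu}\big).
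\]
Suppose that $\Gamma_{k\ell}\ne0$, and let $D^*$ be the supremum of $d(k,\ell')$ over all $K$-covers of $\hat A$. Then
\[
e^{D^*}\Gamma_{k\ell}+e^{-D^*}\Gamma_{\ell k}=4\sqrt{\eta_k\eta_\ell}
\qquad\text{and}\qquad
2e^{-D^*}\le\frac{\Gamma_{k\ell}}{\sqrt{\eta_k\eta_\ell}}\le4e^{-D^*}.
\]
In particular, $\Gamma_{kk}=2\eta_k/\cosh D^*$ when $k=\ell$.
\end{theorem}
\begin{proof}
Exchanging $A$ and $\tilde A$ conjugates $\hat A$ by $I\oplus(-I)$, which preserves covers and their lengths. So we may assume that $C=\hat A\ge0$. Write $a=k$ and $b=\ell'$, let $Z$ be the set of the other nodes, and let $Q=(xI-C)^{-1}\ge0$. Then $Q_{aa}=\eta_k$, $Q_{bb}=\eta_\ell$, $Q_{ab}=\Gamma_{k\ell}/2$ and $Q_{ba}=\Gamma_{\ell k}/2$. By Jacobi's identity and $x>\rho(C)\ge\rho(C[Z,Z])$,
\begin{equation}\label{eq:det}
Q_{aa}Q_{bb}-Q_{ab}Q_{ba}=\frac{\det(xI-C[Z,Z])}{\det(xI-C)}>0.
\end{equation}
Hence the convex function
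\[
H(t)=e^tQ_{ab}+e^{-t}Q_{ba}-2\sqrt{Q_{aa}Q_{bb}}
\]
takes negative values, and it tends to $+\infty$ as $t\to+\infty$. Let $t^*$ be its largest zero. From $H'(t^*)\ge0$ we get $e^{t^*}Q_{ab}\ge e^{-t^*}Q_{ba}$. All the claims therefore follow once we show that $D^*=t^*$.

Given a cover, take $\theta$ and $t$ from Lemma \ref{lem:weight} for $X=\{a\}$ and $Y=\{b\}$. The matrix $xI-C^\theta$ is accretive, hence so is $Q^\theta$. The principal minor on $\{a,b\}$ of its symmetric part is nonnegative, which means $H(t)\le0$. Thus $D^*\le t^*$.

Conversely, fix $t$ with $H(t)<0$. Add $\varepsilon>0$ to every entry of $C$ to obtain $C_\varepsilon$. Take $\varepsilon$ so small that $\rho(C_\varepsilon)<x$ and $H_\varepsilon(t)<0$, where $H_\varepsilon$ is formed from $P=(xI-C_\varepsilon)^{-1}$. Define vectors $p,q$ by
\[
p_a=e^{-t/2}\sqrt{P_{aa}},\quad p_b=e^{t/2}\sqrt{P_{bb}},\quad
q_a=e^{t/2}\sqrt{P_{aa}},\quad q_b=e^{-t/2}\sqrt{P_{bb}},
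\]
and by requiring that $(xI-C_\varepsilon)p$ and $(xI-C_\varepsilon^T)q$ vanish on $Z$. Both vectors are positive, because $C_\varepsilon$ and $(xI-C_\varepsilon[Z,Z])^{-1}$ are. Consider
\[
\sigma_u=\frac{((xI-C_\varepsilon)p)_u}{p_u}+\frac{((xI-C_\varepsilon^T)q)_u}{q_u},
\]
which vanishes on $Z$. The Schur complement of $xI-C_\varepsilon$ onto $\{a,b\}$ is
\[
\frac1\kappa\begin{pmatrix}P_{bb}&-P_{ab}\\-P_{ba}&P_{aa}\end{pmatrix},\qquad\kappa=P_{aa}P_{bb}-P_{ab}P_{ba},
\]
and $\kappa>0$ as in \eqref{eq:det}. Substituting, we find
\[
\sigma_a=-\frac{H_\varepsilon(t)}\kappa\sqrt{\frac{P_{bb}}{P_{aa}}}>0,\qquad
\sigma_b=-\frac{H_\varepsilon(t)}\kappa\sqrt{\frac{P_{aa}}{P_{bb}}}>0.
\]
Since $C\le C_\varepsilon$, it follows that
\begin{equation}\label{eq:pq}
\frac{(Cp)_u}{2xp_u}+\frac{(C^Tq)_u}{2xq_u}\le1\qquad\text{for every node }u.
\end{equation}

Put $\theta=\frac12\log(q/p)$. For each edge $(u,v)$ of $C$ with $u\ne v$, take a one-edge patch with
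\[
\chi(u)^2=\frac{C_{uv}p_v}{2xp_u},\qquad\chi(v)^2=\frac{C_{uv}q_u}{2xq_v}.
\]
Its entry is $C_{uv}/(\chi(u)\chi(v))=2xe^{\theta(v)-\theta(u)}$, so (L2) holds with length $\theta(u)-\theta(v)$. For a loop at $u$ take the $1\times1$ patch $(x)$, with $\chi(u)^2=C_{uu}/x$ and length $0$. It satisfies (L1) with $\Omega_i=K$. The sum of the $\chi(u)^2$ is the left side of \eqref{eq:pq}, so a zero patch completes the family.

Every walk from $u$ to $v$ now has length $\theta(u)-\theta(v)$. Closed walks have length zero, so this is a $K$-cover, and $d(a,b)=\theta(a)-\theta(b)=t$. Letting $t\uparrow t^*$ gives $D^*\ge t^*$.
\end{proof}

The theorem holds for all $x$ above the two spectral radii. For directed networks this can include points of the fields of values, where \eqref{eq:PT} does not apply to the resolvent. The covers in the proof are built from the resolvent itself. They show that Definition \ref{def:cover} loses nothing in this setting, but they are not a cheap way to compute $\Gamma_{k\ell}$.

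For the exponential we obtain optimality at some value of the time parameter, up to a factor linear in $D^*$.

\begin{corollary}
In Theorem \ref{thm:exact}, assume also that $x>\nu=\max\{\nu(A),\nu(\tilde A)\}$. Then
\[
\frac{1-\nu/x}{D^*+\log\frac x{x-\nu}}\;e^{-D^*}\le\sup_{s>0}\,e^{-xs}\big|(e^{s\tilde A}-e^{sA})_{k\ell}\big|\le4e^{-D^*}.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:main}(i). Let $\Phi(s)$ be the function under the supremum. The entry inside the modulus has constant sign and $\eta_u\ge1/x$, so
\[
\int_0^\infty\Phi(s)\,ds=\Gamma_{k\ell}\ge2e^{-D^*}/x.
\]
The entries of $e^{sA}$ and $e^{s\tilde A}$ lie in $[0,e^{\nu s}]$, so $\Phi(s)\le e^{-(x-\nu)s}$. The one-patch cover shows that $D^*\ge0$, so $s_0=(D^*+\log\frac x{x-\nu})/(x-\nu)$ is positive. The integral over $s>s_0$ is at most $e^{-D^*}/x$. Hence $\sup\Phi\ge e^{-D^*}/(xs_0)$.
\end{proof}

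\section{An example}\label{sec:ex}

We return to the network of Section \ref{sec:mot}. Take an unweighted clique on $100$ nodes and attach an undirected path $k=v_0,v_1,\dots,v_{n+1}$, $n\geq 1$, to one of its nodes $k$. Delete the edge $\{v_n,v_{n+1}\}$ and consider the centrality of $k$, so that $\delta=2n$. Every convex set containing $\F(A)$ contains $[-1,99]$, the field of values of the clique.

Let $f(z)=(101-z)^{-1}$. For $[-1,99]$, formula \eqref{eq:tau} gives $\tau(101)<1.33$. So \eqref{eq:PT} requires $\tau<1.33$ and decays no faster than $1.33^{-2n}$. By Chebyshev's formula \cite{Me}, the error of best approximation of degree $2n$ on this interval is $\tau(101)^{-2n}/4.08$, which has the same defect.

Now use the lengths \eqref{eq:deg} with $x=101$ and $x_0=\sqrt{9900}$. The first edge of the path has length at least $\log14.2$, the last at least $\log142.8$, and the other $n-1$ at least $\log100.99$. A closed walk from $k$ through the last edge crosses each of them twice. Corollary \ref{cor:exp} gives the upper bound below, and the shortest such walk gives the lower bound:
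\[
101^{-2n-3}\le|\Delta(f)_{kk}|\le6.5\cdot10^{-7}\cdot100.99^{-2(n-1)}.
\]
For $n=10$ the variation thus lies between $7\cdot10^{-47}$ and $6\cdot10^{-43}$. The bound from best approximation and Theorem \ref{thm:cr} exceeds $3\cdot10^{-3}$.

For the exponential take $x=2n+2\ge100$. The same cover gives
\[
\frac1{(2n+2)!}\le|\Delta(\exp)_{kk}|=O\big((e/x)^x\big),
\]
and by Stirling's formula the two sides differ by a factor $O(\sqrt n)$. In contrast, the error of best approximation of degree $2n$ to $e^z$ on $[-1,99]$ is at least $2e^{-1}25^{2n+1}/(2n+1)!$, by Bernstein's formula \cite{Me}.

\section{Conclusion}

The decay of the variation of a network index is controlled by a shortest-path distance whose edge lengths come from local fields of values. The rate of \cite{PT} is the case of a single patch, and degrees or small principal submatrices can already give exponentially smaller bounds. For the resolvent the lengths are optimal for every sequence of centered horizontal ellipses, and the best covers recover the true size of the variation for all perturbations of one sign of a nonnegative network.

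We have not proved a matching lower bound on every network for general $f$, or for perturbations of mixed sign, where walks can cancel. It also remains open how closely the optimal cover can be approached at a cost well below that of computing $f(A)$.

\end{document}
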